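\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\lres}{\ell_{\mathrm{res}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\title{On the length of persistently exciting inputs\\ for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines, up to an absolute constant, the worst-case length of the shortest persistently exciting input for a given discrete-time linear switched system. The data are noise-free, the initial state is zero, and the input, including the switching signal, may be tailored to the system. Its response must single out the system among all systems of at most the same order. For order $n$, $D\ge2$ modes and $m$ inputs, the answer is $\Theta(n^4+Dn^2(n+m))$. The quartic term is forced by an explicit two-mode system built from a Hadamard matrix: for large $n$ and a fixed $c>0$, each of its responses of length at most $cn^4$ is reproduced exactly by a stable system of order at most $0.99n$. The quartic term disappears if the system can be restarted, or if it is reversible.
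\end{abstract}

\section{Introduction}

The paper asks how long a persistently exciting input for a \emph{discrete-time linear switched system} (DTLSS) has to be. Following Petreczky and Bako \cite{PB}, we regard persistence of excitation as a relation between one input and one input-output map: the single response to that input should determine the map. They construct such an input for every map with a reversible realization, that is, a realization with invertible state matrices. Their input is tailored to the system. For order $n$ and $D$ modes, its length is at least $D^{2n+1}$.

If the numbers of inputs and outputs are fixed, a system of order $n$ can be computed from $O(Dn^2)$ well-chosen Markov parameters, and each of them is measured by an experiment of length $O(n)$. One would therefore guess that the exponential length can be brought down to $O(Dn^3)$. We show that the length can be made polynomial for every system, but that this guess is wrong.

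\smallskip\noindent\textbf{Contribution of the paper.}
We work with exact data and zero initial state. An input is persistently exciting for a map of order $n$ if no other map of order at most $n$ has the same response to it. Let $D\ge2$, and let $m$ be the number of continuous inputs.

We exhibit a system of order $n$ with two modes, one input, one output and a finite impulse response, for which every persistently exciting input has length $\Omega(n^4)$. In fact, for large $n$ it takes $\Omega(n^4)$ samples merely to rule out that the order is at most $0.99n$. This remains so if the system is known to be stable.

We match the example by a construction. Every map of order $n$, reversible or not, has a persistently exciting input of length at most $6(n^4+Dn^2(n+m))$, and this bound is optimal up to an absolute constant for all $n$, $D$ and $m$. If the system can be restarted from zero, the worst-case total length is $\Theta(Dn^2(n+m))$. For fixed $D$ and $m$, the restriction to one experiment thus costs a factor of order $n$. For reversible systems one experiment of length $14Dn^2(n+m)$ suffices, which is optimal up to a constant when $D\ge n$.

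The idea behind the example is the following. The system stores a Hadamard matrix, and reading a typical entry takes $\Omega(n)$ steps. The rank of this matrix can be halved by changing any one of many disjoint generalized diagonals. A short input reads one of these diagonals rarely. A false model changes that diagonal, which saves $\Omega(n)$ states, and spends the saved states on a device that cancels the resulting errors. Such a device has $\Omega(n^2)$ free parameters. To defeat it, the input has to read each of $\Omega(n)$ diagonals $\Omega(n^2)$ times.

\smallskip\noindent\textbf{Motivation of the problem.}
An input tailored to a model is what one needs in order to validate that model on a plant which cannot be restarted. Moreover, a lower bound for tailored inputs applies to every method of exact identification from one trajectory, including methods that choose the input by feedback.

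\smallskip\noindent\textbf{Related work.}
For linear time-invariant systems, the length of informative experiments is treated in \cite{Willems,CWR}, and sample counts for switched regression models are given in \cite{Mu}. For DTLSSs, it is known that a polynomial number of selected Markov parameters determines a minimal realization \cite{BPWL,RPD}. The finite-sample bound of \cite{RPD} concerns approximate estimation of stable systems under random inputs.

The closest problem is conformance testing. For finite state machines with $n$ states and $D$ input letters, the worst-case length of a test with resets is $\Theta(Dn^3)$ \cite{Vas,Chow}. Without resets, length $O(Dn^4\log n)$ suffices for strongly connected machines \cite{YL}. Tests with resets have been extended to weighted automata \cite{KR,KKMR}. Our bounds for restarted experiments are the linear counterparts of the results with resets, and we include them for comparison. We know of no earlier quartic lower bound, or matching upper bound, for a single experiment on a DTLSS.

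Several ingredients come from earlier work. Repeating a test to exhaust the memory of an unknown machine goes back to Hennie \cite{Hennie}, and hiding parameters behind a long chain of states to Vasilevskii \cite{Vas}. Our use of generic amplitudes is a dimension count in the spirit of \cite{Sontag}. Lowering the rank of a matrix by changing few entries is the subject of matrix rigidity \cite{Valiant}. The fact about Hadamard matrices that we need is folklore; see \cite{AW} for much deeper non-rigidity results.

\smallskip\noindent\textbf{Outline of the paper.}
\S\ref{s:sys} fixes the system class, and \S\ref{s:real} recalls what we need from realization theory. \S\ref{s:main} contains the results. Three lemmas are proved in Appendix~\ref{s:app}.

\smallskip\noindent\textbf{Notation.}
We write $Q^*$ and $Q^+$ for the sets of words and of non-empty words over $Q$, $|v|$ for the length of a word $v$, and $v^k$ for its $k$-fold repetition. Let $[N]=\{0,\dots,N-1\}$. Unit vectors are denoted by $e_i$. On a space with coordinates indexed by $[N]$, $J$ is the nilpotent shift and $P$ is the cyclic shift: both send $e_i$ to $e_{i+1}$ for $i<N-1$, while $Je_{N-1}=0$ and $Pe_{N-1}=e_0$. For integers $i,j\ge0$, $i\oplus j$ is their bitwise sum modulo $2$, and $\langle i,j\rangle$ is the inner product of their binary expansions. The indicator of a condition is $\chi(\cdot)$.

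\section{Linear switched systems}\label{s:sys}

Throughout, $Q=\{1,\dots,D\}$ with $D\ge2$, and $m,p\ge1$.

\begin{Definition}
A DTLSS of dimension $n$ is a system
\[
\Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0,
\]
with $q_t\in Q$, $x_t\in\RR^n$, $u_t\in\RR^m$ and $y_t\in\RR^p$. An \emph{input} of length $T$ is a sequence
\begin{equation}\label{e:w}
w=(q_0,u_0)\cdots(q_{T-1},u_{T-1}).
\end{equation}
The \emph{input-output map} $f$ of $\Sigma$ sends $w$ to $y_{T-1}$, and $\Sigma$ is a \emph{realization} of $f$. The \emph{response} of $f$ to $w$ is $(y_0,\dots,y_{T-1})$. The \emph{order} of $f$ is the least dimension of a realization, and realizations of that dimension are \emph{minimal}.
\end{Definition}

\begin{Definition}[Reversibility and stability, \cite{PB}]
For $v=r_1\cdots r_k\in Q^*$ let $A_v=A_{r_k}\cdots A_{r_1}$. The system $\Sigma$ is \emph{reversible} if all $A_q$ are invertible. It is \emph{$l_1$-stable} if $\sum_{v\in Q^*}\|A_vx\|_2<\infty$ for all $x$.
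\end{Definition}

\begin{Remark}[Triangular systems]\label{r:tri}
Put $\gamma=1/(2D)$. Call $\Sigma$ \emph{$\gamma$-triangular} if, after one permutation of the coordinates, all $A_q$ are block lower triangular with the same block sizes and with diagonal blocks of norm at most $\gamma$. Rescaling the blocks of coordinates then gives $\|A_q\|_2<1/D$ for all $q$, so $\Sigma$ is $l_1$-stable. Parallel and series connections of DTLSSs with a common switching signal are DTLSSs. Their dimensions add, and they preserve $\gamma$-triangularity.
\end{Remark}

\section{Overview of realization theory}\label{s:real}

For $q\in Q$ and $v\in Q^*$ put $B(qv)=A_vB_q$ and $C(vq)=C_qA_v$. The \emph{Markov parameters} of $\Sigma$ are the matrices $S(rvq)=C_qA_vB_r$, $r,q\in Q$. Thus $S(\mu\nu)=C(\nu)B(\mu)$ for $\mu,\nu\in Q^+$, and
\begin{equation}\label{e:conv}
y_t=\sum_{s<t}S(q_s\cdots q_t)\,u_s .
\end{equation}
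Hence the Markov parameters and the input-output map determine each other. The system is \emph{span-reachable} if the columns of the matrices $B(\mu)$ span $\RR^n$, and \emph{observable} if the rows of the matrices $C(\nu)$ do.

\begin{Theorem}[\cite{PBS}]\label{t:min}
A DTLSS is minimal if and only if it is span-reachable and observable.
\end{Theorem}

A realization is made minimal by restricting it to the span of the columns of the $B(\mu)$ and factoring out the common kernel of the $C(\nu)$. Both operations preserve reversibility.

\begin{Definition}[Selection, cf.\ \cite{BPWL,RPD}]
Let $\Sigma$ be minimal of dimension $n$. A \emph{selection} consists of words $\mu_b,\nu_a\in Q^+$ and indices $j_b,i_a$, for $a,b=1,\dots,n$, such that the matrix $\Rc$ with columns $B(\mu_b)e_{j_b}$ and the matrix $\Ob$ with rows $e_{i_a}^{\top}C(\nu_a)$ are invertible. For another system $\hat\Sigma$, the same words and indices define matrices $\hat\Rc$ and $\hat\Ob$, which may be singular.
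\end{Definition}

The next lemma is standard, cf.\ \cite{SunGe,BPWL}. The appendix contains a proof.

\begin{Lemma}\label{l:sel}
Let $\Sigma$ be minimal of dimension $n$.
\begin{enumerate}
\item There is a selection all of whose words have length at most $n$.
\item If $\Sigma$ is reversible, there are words $\alpha,\beta$ of length at most $n^2$ and a selection in which every $\mu_b$ is a suffix of $\alpha$ and every $\nu_a$ is a prefix of $\beta$.
\end{enumerate}
\end{Lemma}

\section{Main results of the paper}\label{s:main}

\begin{Definition}[Persistence of excitation]\label{d:pe}
Let $f$ have order $n\ge1$. An input $w$ is \emph{persistently exciting for $f$} if $f$ is the only map of order at most $n$ whose response to $w$ equals that of $f$. The least length of such an input is $\ell(f)$. Similarly, $\lres(f)$ is the least total length of a finite family of inputs, each applied from the zero state, whose responses together single out $f$ among the maps of order at most $n$.
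\end{Definition}

\begin{Remark}[Interpretation]
The definition in \cite{PB} asks that the data determine the Markov parameters, and does not name a class of candidate maps. Some restriction is needed, because a delay line longer than $w$ can be added to any system without changing its response. We use a bound on the order, as is done for linear systems in \cite{CWR}, and we take the most favourable bound. Our lower bounds therefore also hold when the order is overestimated. Clearly $\lres(f)\le\ell(f)$.
\end{Remark}

\begin{Theorem}[Main result]\label{t:main}
There is an absolute constant $c>0$ such that, for all $n,m,p\ge1$ and $D\ge2$,
\begin{align*}
c\,\bigl(n^4+Dn^2(n+m)\bigr)&\le\max_f\ell(f)\le6\bigl(n^4+Dn^2(n+m)\bigr),\\
c\,Dn^2(n+m)&\le\max_f\lres(f)\le4Dn^2(n+m),
\end{align*}
where $f$ ranges over the maps of order $n$. The lower bounds remain true if $f$ and all competing maps are required to have $l_1$-stable realizations.
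\end{Theorem}

We prove the lower bounds in \S\ref{s:low} and the upper bounds in \S\ref{s:up}, where the proof of Theorem~\ref{t:main} is completed. Reversible systems are treated in \S\ref{s:rev}.

\subsection{A system which requires long inputs}\label{s:low}

Let $n\ge6144$, let $N$ be the largest power of two with $3N\le n$, and put
\[
M=N/32,\qquad r=n-3N.
\]
Then $N>n/6$, $M>n/192$ and $M\ge64$. We write $\bar u$ for the first coordinate of $u$. We describe only the first output coordinate; the others are zero.

For an $N\times N$ matrix $K$, let $\Sigma(K)$ be the system with state $(x^1,x^2,x^3)\in(\RR^{N})^3$, with coordinates indexed by $[N]$, and with the following modes:
\begin{equation}\label{e:sys}
\begin{array}{lll}
q=1:&(x^1,x^2,x^3)\mapsto(Jx^1,\;0,\;J^{\top}x^3),&y=0,\\[2pt]
q=2:&(x^1,x^2,x^3)\mapsto(\bar ue_0,\;x^1,\;Kx^2),&y=e_0^{\top}x^3,\\[2pt]
q>2:&(x^1,x^2,x^3)\mapsto(0,0,0),&y=0.
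\end{array}
\end{equation}
An impulse reaches the output only along the switching words
\[
\tau(i,j)=2\,1^i\,2\,2\,1^j\,2,\qquad i,j\ge0,
\]
and its gain along $\tau(i,j)$ is $e_0^{\top}(J^{\top})^jKJ^ie_0=K_{ji}$. Here we put $K_{ji}=0$ if $i\ge N$ or $j\ge N$.

An \emph{occurrence of type $(i,j)$} in the input \eqref{e:w} is an interval $[s,t]$ with $q_s\cdots q_t=\tau(i,j)$. Each endpoint of an occurrence determines the other. By \eqref{e:conv}, the output of $\Sigma(K)$ is
\begin{equation}\label{e:out}
y_t=\begin{cases}K_{ji}\,\bar u_s&\text{if $[s,t]$ is an occurrence of type $(i,j)$,}\\0&\text{if no occurrence ends at $t$.}\end{cases}
\end{equation}
Let $K=K'K''$ be a rank factorization. Replacing the update in mode $2$ by $(\bar ue_0,K''x^1,K'x^2)$ gives a $\gamma$-triangular realization of the same map, of dimension $2N+\rank K$.

To obtain every order we add a delay line $\Pi_r$ with state in $\RR^{r}$, absent if $r=0$. In mode $1$ it acts by $x\mapsto Jx+\bar ue_0$ and has output $e_{r-1}^{\top}x$. All its matrices in the other modes are zero.

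\begin{Definition}[The map $f_n$]
Let $H$ be the Hadamard matrix $H_{ji}=(-1)^{\langle i,j\rangle}$, $i,j\in[N]$. Then $f_n$ is the input-output map of the parallel connection of $\Sigma(H)$ and $\Pi_r$.
\end{Definition}

This realization has entries $0,\pm1$, is $\gamma$-triangular, and has finitely many non-zero Markov parameters. It is also minimal. Indeed, impulses along $21^i$, $21^i2$ and $21^i22$ produce the states $(e_i,0,0)$, $(0,e_i,0)$ and $(0,0,He_i)$. The rows $C(1^j2)$, $C(21^j2)$ and $C(221^j2)$ read the $j$th coordinates of $x^3$, $Hx^2$ and $Hx^1$. None of these involve $\Pi_r$, whereas the words $1^k$ reach and observe all of $\Pi_r$ and nothing else. Since $H$ is invertible, $f_n$ has order $n$ by Theorem~\ref{t:min}.

\begin{Theorem}[Quartic lower bound]\label{t:low}
Let $n\ge6144$. For every input $w$ of length at most $10^{-11}n^4$ there is an $l_1$-stable DTLSS of dimension at most $0.99n$ whose response to $w$ equals that of $f_n$. In particular, $\ell(f_n)>10^{-11}n^4$.
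\end{Theorem}

The proof uses a system with $2M+1$ states that takes prescribed values at about $M^2$ times. Given an input, call a time $s\ge1$ \emph{marked} if $q_sq_{s+1}\cdots$ begins with $21^i2$ for some $i\ge0$. The \emph{label} of $s$ is then $i\bmod M$.

\begin{Lemma}[Interpolation]\label{l:int}
Let $w$ be an input with $\bar u_0\ne0$. Let $s_0<s_1<\dots<s_k$ be marked times, where $s_0$ is the first marked time of $w$, and suppose that no label is carried by more than $M$ of them. Then for all $d_1,\dots,d_k\in\RR$ there is a $\gamma$-triangular DTLSS of dimension $2M+1$, driven by $\bar u$, whose scalar output $\zeta$ under $w$ satisfies $\zeta_{s_h}=d_h$ for $h=1,\dots,k$.
\end{Lemma}

The lemma is proved in Appendix~\ref{s:app}.

\begin{proof}[Proof of Theorem \ref{t:low}]
The length $T$ of $w$ satisfies $T<M^4/32$, because $32\cdot192^4<10^{11}$. If $\bar u$ vanishes identically, the zero system will do. Otherwise we may assume that $\bar u_0\neq0$. Indeed, $f_n$ and the system constructed below are driven by $\bar u$ alone, so an initial segment on which $\bar u=0$ can be deleted.

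\smallskip\noindent\emph{Step 1: a diagonal that is rarely read.}
The \emph{class} of an occurrence of type $(i,j)$ is $(i\bmod M,\ j\bmod M)$. A class is \emph{frequent} if $w$ contains at least $M$ occurrences of it. The classes split into the $M$ diagonals
\[
\{(a,a\oplus\sigma):a\in[M]\},\qquad\sigma\in[M].
\]
An occurrence of type $(i,j)$ and class $(a,b)$ begins with the segment $21^i$, of length at least $a+1$. These initial segments are disjoint for distinct occurrences. If every diagonal contained at least $M/4$ frequent classes, we would get
\[
T\ge M\cdot M\cdot(1+2+\dots+M/4)\ge M^4/32 .
\]
So we can fix a $\sigma$ whose diagonal contains at most $M/4-1$ frequent classes.

Let $G$ be the set of all $a\in[M]$ such that the class $(a,a\oplus\sigma)$ is not frequent and has no occurrence starting at time $0$ or at the first marked time. Then
\begin{equation}\label{e:G}
\bigl|[M]\setminus G\bigr|\le M/4+1 .
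\end{equation}
Call an occurrence \emph{good} if its class is $(a,a\oplus\sigma)$ with $a\in G$.

\smallskip\noindent\emph{Step 2: lowering the rank.}
The matrix $H$ is symmetric, $H^2=NI$, and its trace is zero. Hence $\sqrt N$ is an eigenvalue of multiplicity $N/2$, and $\rank(H-\sqrt NI)=N/2$. Define
\[
E^{\sigma}_{ji}=\sqrt N\,(-1)^{\langle i,\sigma\rangle}\chi(j=i\oplus\sigma),\qquad i,j\in[N].
\]
Then
\[
(H-E^\sigma)_{j\oplus\sigma,\,i}=(-1)^{\langle i,\sigma\rangle}\,(H-\sqrt NI)_{ji},
\]
so $H-E^\sigma$ also has rank $N/2=16M$. Let $E$ be obtained from $E^\sigma$ by setting to zero the columns $i$ with $i\bmod M\notin G$. By \eqref{e:G}, at most $32(M/4+1)$ columns change. Therefore
\begin{equation}\label{e:rank}
\rank(H-E)\le24M+32 .
\end{equation}
As $M$ is a power of two and $\sigma<M$, we have $(i\oplus\sigma)\bmod M=(i\bmod M)\oplus\sigma$. So if $E_{ji}\ne0$, every occurrence of type $(i,j)$ is good. By \eqref{e:out}, the output of $\Sigma(H)$ minus the output of $\Sigma(H-E)$ equals $E_{ji}\bar u_s$ at the end of each good occurrence $[s,t]$ of type $(i,j)$, and it is zero at all other times.

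\smallskip\noindent\emph{Step 3: repairing the response.}
Let $s_1<\dots<s_k$ be the starting times of the good occurrences, and let $(i_h,j_h)$ be their types. If $k=0$, no repair is needed. Otherwise the $s_h$ are marked times, all later than the first marked time $s_0$. A good occurrence whose starting time has label $a$ belongs to the class $(a,a\oplus\sigma)$, which is not frequent. Hence each label is carried by at most $M-1$ of $s_1,\dots,s_k$, and by at most $M$ of $s_0,\dots,s_k$. Lemma~\ref{l:int} provides a system of dimension $2M+1$ whose output satisfies
\[
\zeta_{s_h}=\gamma^{-i_h-j_h}E_{j_hi_h}\,\bar u_{s_h},\qquad h=1,\dots,k.
\]

We have no control over $\zeta$ at other times, so we pass it through a filter of dimension $3M$. The filter is the system \eqref{e:sys} with $N$ replaced by $M$, $J$ by $\gamma P$, $\bar u$ by $\zeta$, and $K$ by the matrix
\[
K^{\circ}_{ba}=\chi(a\in G\text{ and }b=a\oplus\sigma),\qquad a,b\in[M].
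\]
Its gain along $\tau(i,j)$ is $\gamma^{i+j}K^\circ_{j\bmod M,\;i\bmod M}$ for all $i,j\ge0$, and its gain along every other word is zero. Its output is therefore $E_{j_hi_h}\bar u_{s_h}$ at the end of the $h$th good occurrence, and zero at all other times. This is exactly the difference found in Step 2.

\smallskip\noindent\emph{Step 4: counting states.}
Connect in parallel $\Pi_r$, the reduced realization of $\Sigma(H-E)$, and the series connection from Step 3. The resulting system has the same response to $w$ as $f_n$, and it is $l_1$-stable by Remark~\ref{r:tri}. By \eqref{e:rank}, its dimension is at most
\[
r+(2N+24M+32)+(2M+1)+3M=n-3M+33\le n-2M<0.99n.\qedhere
\]
\end{proof}

The same map forces the second term of the bound, even when restarts are allowed.

\begin{Theorem}\label{t:low2}
If $n\ge6144$, then $\lres(f_n)\ge Dn^2(n+m)/1728$, even if the competing maps must have $l_1$-stable realizations.
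\end{Theorem}

\begin{proof}
In each mode $q\ne1$, add $X_qx^1+Y_qu$ to the update of $x^3$ in $\Sigma(H)$. Here $X_q\in\RR^{N\times N}$ and $Y_q\in\RR^{N\times m}$ vanish in the rows $0,\dots,N/2-1$. The perturbed realization of $f_n$ is still $\gamma$-triangular of dimension $n$, and the change of its output is linear in the $(D-1)(N/2)(N+m)$ free parameters.

Every non-zero perturbation changes the input-output map. Indeed, it adds the $j$th row of $Y_q$ to the gain along $q1^j2$, and it adds $(X_q)_{ji}$ to the gain along $21^iq1^j2$.

On the other hand, the output can change only at a time with mode $2$ that is immediately preceded by $N/2$ steps in mode $1$. Inputs of total length $T$ contain at most $2T/N$ such times. If $2T/N$ is less than the number of parameters, some non-zero perturbation leaves all responses unchanged. Hence $\lres(f_n)\ge(D-1)N^2(N+m)/4$, and it remains to use $N>n/6$ and $D-1\ge D/2$.
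\end{proof}

\subsection{Persistently exciting inputs for arbitrary systems}\label{s:up}

\begin{Theorem}\label{t:up}
Every map $f$ of order $n\ge1$ satisfies
\[
\ell(f)\le6\bigl(n^4+Dn^2(n+m)\bigr)\qquad\text{and}\qquad\lres(f)\le4Dn^2(n+m).
\]
\end{Theorem}

The input has two parts. The first part forces a competing system to use all of its $n$ states. After that, it is enough to measure each remaining selected Markov parameter twice, with generic amplitudes.

To make ``generic'' precise, fix a minimal realization $\Sigma$ of $f$, and let $\KK\subset\RR$ be the field generated by its entries. We call a finite family of real numbers \emph{generic} if it is algebraically independent over $\KK$. Since $\KK$ is countable, almost every family is generic. The following lemma is proved in Appendix~\ref{s:app}.

\begin{Lemma}\label{l:gen}
Let $\FF$ be a field with $\KK\subseteq\FF\subseteq\RR$, and let $\theta_1,\dots,\theta_k$ be real vectors whose entries, taken together, are generic. Suppose that for each $h$ there is a matrix $Z_h$ over $\FF$ such that the entries of $Z_h\theta_h$ lie in $\FF(\theta_1,\dots,\theta_{h-1})$. Then $\sum_h\rank Z_h\le\trdeg_{\KK}\FF$.
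\end{Lemma}

\begin{proof}[Proof of Theorem \ref{t:up}]
Take a selection as in Lemma~\ref{l:sel}(1). The \emph{pulse} $I(v,j,\theta)$ is the input with switching word $v$ whose continuous part is $\theta e_j$ at the first step and zero afterwards. We use the pulses
\begin{equation}\label{e:pulses}
I(\mu_b\nu_a,j_b,\theta),\qquad I(\mu_bq\nu_a,j_b,\theta),\qquad I(q\nu_a,j,\theta),
\end{equation}
where $1\le a,b\le n$, $q\in Q$ and $1\le j\le m$. We give every competing system $\hat\Sigma$ dimension exactly $n$, by adding idle states if necessary.

\smallskip\noindent\emph{With restarts.}
Apply each pulse once, with $\theta=1$. The total length is at most
\[
2n^3+Dn^2(2n+1)+Dnm(n+1)\le4Dn^2(n+m).
\]
The responses contain the matrices $\Ob\Rc$, $\Ob A_q\Rc$, $\Ob B_q$ and $C_q\Rc$. If $\hat\Sigma$ has the same responses, then $\hat\Ob\hat\Rc=\Ob\Rc$, so $\hat\Rc$ is invertible. After a change of coordinates in $\hat\Sigma$ we have
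\begin{equation}\label{e:norm}
\hat\Rc=\Rc,\qquad\hat\Ob=\Ob .
\end{equation}
The remaining matrices then give $\hat\Sigma=\Sigma$.

\smallskip\noindent\emph{The single input.}
Its first part is the concatenation, over all $a$ and $b$, of
\[
I(\mu_b\nu_a,j_b,0)^{2n}\;I(\mu_b\nu_a,j_b,1).
\]
Its second part contains two copies of each pulse of the second and third kinds in \eqref{e:pulses}. Every copy has its own amplitude, and the family of these amplitudes is generic. The length is at most
\[
2n^3(2n+1)+2Dn^2(2n+1)+2Dnm(n+1)\le6\bigl(n^4+Dn^2(n+m)\bigr).
\]
Suppose that $\hat\Sigma$ has the same response to this input as $\Sigma$.

\smallskip\noindent\emph{Step 1: the matrices $\hat\Rc$ and $\hat\Ob$.}
The difference of $\hat\Sigma$ and $\Sigma$ is a system $\tilde\Sigma$ of dimension $2n$ with zero response. Fix $a,b$, put $v=\mu_b\nu_a$, and let $\tilde x$ be the state of $\tilde\Sigma$ when the corresponding group of pulses starts. The last outputs of the $2n$ zero pulses are
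\[
\tilde C(v)\tilde A_v^{\,k}\tilde x=0,\qquad k=0,\dots,2n-1.
\]
By the Cayley--Hamilton theorem, this also holds for $k=2n$. The last output of the unit pulse therefore equals $\tilde S(v)e_{j_b}$, and it is zero. Thus $\hat\Ob\hat\Rc=\Ob\Rc$, and we may again assume \eqref{e:norm}.

\smallskip\noindent\emph{Step 2: the matrices $\hat A_q$ and $\hat B_q$.}
Consider the entries of the matrices
\[
\Ob(\hat A_q-A_q)\Rc,\qquad\Ob(\hat B_q-B_q),\qquad q\in Q .
\]
Let $k$ of these entries be non-zero, and let $\FF$ be the field they generate over $\KK$. Then $\trdeg_\KK\FF\le k$, and all $\hat A_q$ and $\hat B_q$ are matrices over $\FF$.

Each pulse in the second part corresponds to one such entry $\delta$. Let $\theta$ be its amplitude, and let $\FF'$ be generated over $\FF$ by the earlier amplitudes. When the pulse starts, the states of both systems have entries in $\FF'$. In both systems, the $i_a$th output at the end of the pulse is the $a$th row of $\Ob$ applied to the state at the start of $\nu_a$. Equality of these two outputs gives $\delta\theta\in\FF'$. Every entry corresponds to two pulses, so Lemma~\ref{l:gen} yields $2k\le k$. Hence $k=0$, that is, $\hat A_q=A_q$ and $\hat B_q=B_q$.

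\smallskip\noindent\emph{Step 3: the matrices $\hat C_q$.}
The two state trajectories now coincide. It suffices to show that, for each $q$, the states $x_t$ with $q_t=q$ span $\RR^n$. For each $b$ choose one pulse $I(\mu_bq\nu_1,j_b,\theta_b)$. The state at its middle letter $q$ is $\theta_b\Rc e_b$ plus an affine function, over $\KK$, of earlier amplitudes. The determinant of these $n$ states is a polynomial over $\KK$ in the amplitudes.

The latest of $\theta_1,\dots,\theta_n$ appears only in its own column. Taking its coefficient replaces that column by the corresponding column of $\Rc$. Repeating this in reverse chronological order leaves $\det\Rc\ne0$. So the polynomial is non-zero, and it does not vanish at generic amplitudes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The upper bounds are Theorem~\ref{t:up}. For $n\ge6144$, the lower bounds follow from Theorems~\ref{t:low} and~\ref{t:low2} and from $\ell\ge\lres$.

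For $n<6144$ it is enough, after decreasing $c$, to prove the bound $\lres(f)\ge Dm$. Let $f$ be realized by the minimal system $\Pi_n$. In inputs of total length less than $Dm$, some mode $q$ is used fewer than $m$ times. Choose $\omega\ne0$ orthogonal to all continuous inputs applied in that mode, and add $e_0\omega^{\top}$ to $B_q$. This preserves stability and all the responses. By observability, it changes the map.
\end{proof}

\begin{Remark}[Steering to zero is not a restart]
The construction of \cite{PB} separates consecutive tests by inputs that steer a realization of $f$ to zero. Under Definition~\ref{d:pe}, this alone does not simulate a restart, because those inputs need not steer a competing system to zero.

The map $f_n$ shows that the distinction matters. Three steps in mode $2$ with zero input send every state of its realization to zero. Joining the restarted experiments of Theorem~\ref{t:up} in this way gives an input of length $O(Dn^2(n+m))$. For fixed $D,m$ and large $n$, it is not persistently exciting, by Theorem~\ref{t:low}. The existence statement of \cite[Theorem~3]{PB} does hold in the present sense, and by Theorem~\ref{t:up} it needs no reversibility.
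\end{Remark}

\subsection{Persistently exciting inputs for reversible systems}\label{s:rev}

In $\Sigma(H)$, one occurrence reads at most one entry of $H$. In a reversible system, a single word of length $O(n^2)$ tests the whole matrix $\Ob\Rc$. This removes the quartic term.

\begin{Theorem}\label{t:rev}
If $f$ has order $n\ge1$ and has a reversible realization, then $\ell(f)\le14Dn^2(n+m)$; the competing maps need not be reversible. If $D\ge n$, some such $f$ satisfies $\ell(f)\ge\lres(f)\ge c'Dn^2(n+m)$, where $c'>0$ is an absolute constant.
\end{Theorem}

\begin{proof}
\emph{Upper bound.}
Let $\Sigma$ be a minimal reversible realization, and take $\alpha$, $\beta$ and the selection of Lemma~\ref{l:sel}(2). We use blocks of the following types.

A block of type $0$ has switching word $\alpha\beta$ and a vector of amplitudes $\theta\in\RR^n$. For each $b$, the vector $\theta_be_{j_b}$ is added to the continuous input at the first step of the suffix $\mu_b$ of $\alpha$. There is no other continuous input. A block of type $q\in Q$ has switching word $\alpha q\beta$ and amplitudes $\theta\in\RR^{n+m}$. The first $n$ amplitudes are used in the same way, and the last $m$ form the continuous input at the middle letter $q$.

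Put $\kappa=2n+m$. Concatenate $D\kappa+3n+1$ blocks of type $0$ and $\kappa+1$ blocks of each type $q$, with a generic family of amplitudes. The length is at most
\[
2n^2(D\kappa+3n+1)+D(\kappa+1)(2n^2+1)\le14Dn^2(n+m).
\]

Let $\hat\Sigma$ have dimension $n$ and the same response as $\Sigma$. Put
\[
Z_0=\hat\Ob\hat\Rc-\Ob\Rc,\qquad
Z_q=\begin{bmatrix}\hat\Ob\hat A_q\hat\Rc-\Ob A_q\Rc&\ \hat\Ob\hat B_q-\Ob B_q\end{bmatrix},
\]
and let $k_i=\rank Z_i$ for $i=0,\dots,D$. Let $\FF_0$ be generated over $\KK$ by the entries of all $Z_i$. The entries of a matrix of rank $k$ are rational functions of the entries in $k$ suitable rows and $k$ suitable columns. Hence
\[
\trdeg_\KK\FF_0\le2nk_0+\kappa\sum_{q\in Q}k_q .
\]

The matrix $\hat\Ob\hat\Rc$ has rank at least $n'=n-k_0$. Choose $n'$ rows $\Ob'$ of $\hat\Ob$ and $n'$ columns $\Rc'$ of $\hat\Rc$ such that $W=\Ob'\Rc'$ is invertible; these matrices are empty if $n'=0$. Then $\RR^n$ is the direct sum of the image of $\Rc'$ and the kernel of $\Ob'$. So we can choose the coordinates of $\hat\Sigma$ such that
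\[
\Rc'=\begin{bmatrix}I\\0\end{bmatrix},\qquad\Ob'=\begin{bmatrix}W&0\end{bmatrix}.
\]
In these coordinates the following are matrices over $\FF_0$: the leading $n'\times n'$ block $W^{-1}\Ob'\hat A_q\Rc'$ of $\hat A_q$, the first $n'$ rows $W^{-1}\Ob'\hat B_q$ of $\hat B_q$, and the first $n'$ columns $\hat\Ob\Rc'$ of $\hat\Ob$. The matrices $\hat A_q$, $\hat B_q$ and $\hat\Ob$ have at most $(D\kappa+n)k_0$ further entries in total. Adjoining them gives a field $\FF$ with
\[
\trdeg_\KK\FF\le(D\kappa+3n)k_0+\kappa\sum_{q\in Q}k_q .
\]

In each block, read the $i_a$th output at the end of the prefix $\nu_a$ of $\beta$, for all $a$. These readings equal $\Ob$, respectively $\hat\Ob$, applied to the state at the start of $\beta$. For a block of type $i$ with amplitudes $\theta$, their equality shows that $Z_i\theta$ has entries in the field generated over $\FF$ by the amplitudes of earlier blocks. By Lemma~\ref{l:gen},
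\[
(D\kappa+3n+1)k_0+(\kappa+1)\sum_{q\in Q}k_q\le\trdeg_\KK\FF .
\]
The last two inequalities force all $Z_i$ to vanish. We may now change coordinates so that \eqref{e:norm} holds, and then $\hat A_q=A_q$ and $\hat B_q=B_q$.

Finally, take $n$ blocks of type $q$ and single out the $b$th amplitude of the $b$th block. The determinant argument in Step 3 of the proof of Theorem~\ref{t:up} applies to the states at their middle letters, and gives $\hat C_q=C_q$.

\smallskip\noindent\emph{Lower bound.}
For $n<12$, use the bound $\lres(f)\ge Dm$, whose proof above works for any minimal system, for instance for $A_q=P$, $B_qu=\bar ue_0$, $y=e_0^\top x$.

Let $D\ge n\ge12$. Put $a=\lceil n/3\rceil$ and $k=n-2a$, so that $2n/9\le k\le n/3$ and $D-k-1\ge D/2$. The state consists of $x^1,x^2\in\RR^a$ and scalars $z_1,\dots,z_k$, and we write $z_0=e_0^\top x^2$. The output is $z_k$ in every mode. The modes act as follows, leaving the other coordinates unchanged.
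\begin{itemize}
\item Mode $1$ sends $(x^1,x^2)$ to $(Px^1+\bar ue_0,\ P^{\top}x^2)$.
\item For $1\le h\le k$, mode $h+1$ exchanges $z_{h-1}$ and $z_h$.
\item Each mode $q>k+1$ adds $X_qx^1+Y_qu$ to $x^2$.
\end{itemize}
These systems are reversible. Let $f$ correspond to $X_q=I$ and $Y_q=0$. This system is minimal: the input reaches in turn the coordinates of $x^1$, $x^2$ and $z$, and the output observes them in the opposite order.

The coordinates $x^2$ and $z$ depend linearly on the $(D-k-1)a(a+m)$ entries of the $X_q$ and $Y_q$. Distinct values of these entries give distinct maps. Indeed, with $v=2\,3\cdots(k+1)\,1$, the gain along $q1^jv$ is the $j$th row of $Y_q$, and the gain along $1^{i+1}q1^jv$ is $(X_q)_{ji}$.

In inputs of total length $T$, some mode $h+1$ with $1\le h\le k$ is used at most $T/k$ times. The values of $z_{h-1}$ at those times determine $z_h,\dots,z_k$, and hence all outputs. To single out $f$ we therefore need $T/k\ge(D-k-1)a(a+m)$, which gives $T\ge Dn^2(n+m)/81$.
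\end{proof}

\section{Conclusions}

For exact data, zero initial state and known order $n$, the shortest persistently exciting input for a given DTLSS has worst-case length $\Theta(n^4+Dn^2(n+m))$. The quartic term is the cost of establishing the order from one trajectory, and it is absent for restarted experiments and for reversible systems. We made no attempt to optimize the constants.

We have not determined the worst-case length for reversible systems when $D$ is much smaller than $n$. Noisy data, and upper bounds for an overestimated order, are also left for future work.

\appendix
\section{Technical proofs}\label{s:app}

\begin{proof}[Proof of Lemma \ref{l:sel}]
(1) Let $V_k$ be spanned by the columns of the $B(\mu)$ with $|\mu|\le k$, and let $V_0=\{0\}$. Since $V_{k+1}=V_1+\sum_qA_qV_k$, these spaces grow strictly until they become stationary. Hence $V_n=\RR^n$. The argument for the rows is dual.

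(2) Start with the empty word $\beta$. Suppose that fewer than $n$ independent rows have been selected from prefixes of $\beta$, and let $x\ne0$ lie in their common kernel. By reversibility, $A_\beta x\ne0$. By (1), there are an index $i$ and a word $\nu$ with $|\nu|\le n$ such that
\[
e_i^\top C(\beta\nu)x=e_i^\top C(\nu)A_\beta x\ne0 .
\]
Select the row $e_i^\top C(\beta\nu)$, which is independent of the previous ones, and replace $\beta$ by $\beta\nu$. After $n$ steps we have $n$ independent rows and $|\beta|\le n^2$. The word $\alpha$ is built dually, using $B(\mu\alpha)=A_\alpha B(\mu)$.
\end{proof}

The system of Lemma~\ref{l:int} has three components. The first generates vectors $\xi_s$, any $M$ of which can be made independent. The second applies to $\xi_s$ a linear form chosen by the label of $s$. The label is known only after time $s$, so the result comes too late to set $\zeta_s$. The third component therefore stores it, and the freedom gained at $s_{h-1}$ is used at $s_h$.

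\begin{proof}[Proof of Lemma \ref{l:int}]
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$, let $\mathbf 1\in\RR^M$ be the all-ones vector, and let $\Gamma\in\RR^{M\times M}$. Consider the DTLSS with state $(\xi,z,\eta)\in\RR^M\times\RR^M\times\RR$, output
\[
\zeta_t=\eta_t+\chi(q_t=2)\,e_0^\top z_t,
\]
and dynamics
\[
\xi_{t+1}=\Lambda\xi_t+\bar u_t\mathbf 1,\qquad
z_{t+1}=\begin{cases}\gamma P^\top z_t&q_t=1,\\ \Gamma\xi_t&q_t=2,\\0&q_t>2,\end{cases}
\qquad\eta_{t+1}=\rho\,\zeta_t .
\]
If $\rho$ and all $\lambda_l$ lie in $(0,\gamma)$, it is $\gamma$-triangular for every $\Gamma$. We choose $\Lambda$, then $\rho$, then $\Gamma$.

For a marked time $s$, let $a(s)$ be its label, and let $s'$ be the first time after $s$ with mode $2$. The map $s\mapsto s'$ is strictly increasing. Define a linear form in $\Gamma$ by
\[
\varphi_s(\Gamma)=\gamma^{s'-s-1}\,e_{a(s)}^\top\Gamma\xi_s .
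\]
Then $e_0^\top z_{s'}=\varphi_s(\Gamma)$. If $q_t=2$ and $t$ is not of the form $s'$, then $z_t=0$; here we use $\xi_0=0$ and $z_0=0$. Moreover, if $q_t=2$, a marked time $s$ satisfies $s'\le t$ exactly when $s<t$. Consequently
\begin{equation}\label{e:zeta}
\rho^{-s_h}\zeta_{s_h}=\sum_{\substack{s\text{ marked}\\ s<s_h}}\rho^{-s'}\varphi_s(\Gamma),\qquad h=0,\dots,k,
\end{equation}
where the sum is empty for $h=0$.

\smallskip\noindent\emph{Choice of $\Lambda$.}
We have $\xi_s=(\pi_s(\lambda_1),\dots,\pi_s(\lambda_M))^\top$, where
\[
\pi_s(\lambda)=\sum_{t<s}\bar u_t\lambda^{s-1-t}.
\]
Since $\bar u_0\ne0$, the polynomial $\pi_s$ has degree exactly $s-1$ for $s\ge1$. Hence these polynomials are linearly independent. For distinct positive times $t_1,\dots,t_l$ with $l\le M$, the determinant of $(\pi_{t_i}(\lambda_j))_{i,j\le l}$ is therefore a non-zero polynomial in $\lambda_1,\dots,\lambda_l$. Choose $(\lambda_1,\dots,\lambda_M)\in(0,\gamma)^M$ outside the zero sets of the finitely many such determinants with all $t_i\le s_k$.

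Among $s_0,\dots,s_{k-1}$, at most $M$ times share a label, so their vectors $\xi_s$ are independent. Forms with different labels involve different rows of $\Gamma$. It follows that $\varphi_{s_0},\dots,\varphi_{s_{k-1}}$ are linearly independent.

\smallskip\noindent\emph{Choice of $\rho$.}
By \eqref{e:zeta}, for $h=1,\dots,k$,
\[
\psi_h:=\rho^{s_{h-1}'}\bigl(\rho^{-s_h}\zeta_{s_h}-\rho^{-s_{h-1}}\zeta_{s_{h-1}}\bigr)
=\varphi_{s_{h-1}}+\sum_{\substack{s\text{ marked}\\ s_{h-1}<s<s_h}}\rho^{-(s'-s_{h-1}')}\varphi_s .
\]
All the differences $s'-s'_{h-1}$ in this sum are positive. So the coefficients of the linear forms $\psi_1,\dots,\psi_k$ are polynomials in $1/\rho$, and at $1/\rho=0$ the forms are independent. Some $k\times k$ minor of their coefficient matrix is thus a non-zero polynomial in $1/\rho$. Choose $\rho\in(0,\gamma)$ at which it does not vanish.

\smallskip\noindent\emph{Choice of $\Gamma$.}
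As $\zeta_{s_0}=0$, the $k$ independent forms $\psi_h$ are linear combinations of $\zeta_{s_1},\dots,\zeta_{s_k}$. Hence the latter are independent linear forms in $\Gamma$, and the equations $\zeta_{s_h}=d_h$ have a solution.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gen}]
Let $\theta_h$ have $n_h$ entries, and put $\FF_h=\FF(\theta_1,\dots,\theta_h)$. The vector $\theta_h$ satisfies $\rank Z_h$ independent affine equations over $\FF_{h-1}$. So $\FF_h$ is generated over $\FF_{h-1}$ by $n_h-\rank Z_h$ of its entries. Since $\FF_k$ contains $\sum_hn_h$ elements that are algebraically independent over $\KK$,
\[
\sum_hn_h\le\trdeg_\KK\FF_k\le\trdeg_\KK\FF+\sum_h(n_h-\rank Z_h).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. \emph{Proc.\ STOC}, 2017.

\bibitem{BPWL} M.~Ba\c{s}tu\u{g}, M.~Petreczky, R.~Wisniewski and J.~Leth. Model reduction by nice selections for linear switched systems. \emph{IEEE Trans.\ Automat.\ Control} 61, 2016.

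\bibitem{CWR} M.~K.~Camlibel, H.~J.~van Waarde and P.~Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509, 2024.

\bibitem{Chow} T.~S.~Chow. Testing software design modeled by finite-state machines. \emph{IEEE Trans.\ Software Eng.} 4, 1978.

\bibitem{Hennie} F.~C.~Hennie. Fault detecting experiments for sequential circuits. \emph{Proc.\ 5th Symp.\ on Switching Circuit Theory and Logical Design}, 1964.

\bibitem{KKMR} B.~Kocsis, R.~Koenders, J.~Moerman and J.~Rot. Complete test suites for effectful automata. arXiv:2611.26535, 2026.

\bibitem{KR} B.~Kocsis and J.~Rot. Complete test suites for automata in monoidal closed categories. \emph{Proc.\ FoSSaCS}, 2025.

\bibitem{Mu} B.~Mu, T.~Chen, C.~Cheng and E.-W.~Bai. Persistence of excitation for identifying switched linear systems. \emph{Automatica} 137, 110142, 2022.

\bibitem{PB} M.~Petreczky and L.~Bako. On the notion of persistence of excitation for linear switched systems. arXiv:1103.1349, 2011. A later version appeared in \emph{Nonlinear Anal.\ Hybrid Syst.}, 101308, 2023; our references are to the 2011 text.

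\bibitem{PBS} M.~Petreczky, L.~Bako and J.~H.~van Schuppen. Realization theory of discrete-time linear switched systems. \emph{Automatica} 49, 2013.

\bibitem{RPD} D.~R\'acz, M.~Petreczky and B.~Dar\'oczy. A finite-sample bound for identifying partially observed linear switched systems from a single trajectory. arXiv:2503.13766, 2025.

\bibitem{Sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J.\ Nonlinear Sci.} 12, 2002.

\bibitem{SunGe} Z.~Sun and S.~S.~Ge. \emph{Switched Linear Systems: Control and Design}. Springer, 2005.

\bibitem{Valiant} L.~G.~Valiant. Graph-theoretic arguments in low-level complexity. \emph{Proc.\ MFCS}, 1977.

\bibitem{Vas} M.~P.~Vasilevskii. Failure diagnosis of automata. \emph{Cybernetics} 9, 1973.

\bibitem{Willems} J.~C.~Willems, P.~Rapisarda, I.~Markovsky and B.~De Moor. A note on persistency of excitation. \emph{Systems Control Lett.} 54, 2005.

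\bibitem{YL} M.~Yannakakis and D.~Lee. Testing finite state machines: fault detection. \emph{J.\ Comput.\ System Sci.} 50, 1995.

\end{thebibliography}

\end{document}
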